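# Network Connectivity Optimization: Beating 1−1/e for Path Capacity and Natural Connectivity under Node Deletion in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network connectivity optimization asks for $k$ nodes or edges whose deletion lowers a connectivity measure as much as possible. Chen, Peng, Ying and Tong showed that the greedy ratio $1-1/e$ is optimal in general, under a complexity assumption. Their reduction, however, builds the measure from the hard instance. We study the two walk-based measures that motivate the problem: path capacity (total Katz centrality) and natural connectivity (the sum of the exponentials of the eigenvalues). On undirected networks, $1-1/e$ is not the limit for either measure. First, for path capacity under node removal, we give a deterministic polynomial-time $(3/4-\varepsilon)$-approximation. Second, we prove that greedy achieves $1-1/e+c$, for a small absolute constant $c>0$, for natural connectivity under node removal and for path capacity under edge deletion. In contrast, for natural connectivity under node removal in directed networks, beating $1-1/e$ by any constant is NP-hard under randomized reductions.

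## 1 INTRODUCTION

Immunizing a population, protecting a power grid and disrupting a criminal network all call for a few elements on which the connectivity of a network depends. Many connectivity measures are weighted counts of subgraphs or walks. The decrease caused by a deletion is then a coverage function, and greedy selection obtains a $1-1/e$ fraction of the best possible decrease [6].

Chen, Peng, Ying and Tong [7] named this problem NETCOP. They proved that it is NP-hard, and that no polynomial algorithm beats $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Feige's theorem [11] weakens the assumption to $\mathrm{P}\ne\mathrm{NP}$.

This limit is a worst case over measures, whereas an application fixes its measure in advance. The three examples named in [7] are triangle capacity, path capacity and natural connectivity. Triangle capacity has a $19/27$-approximation, because a triangle has only three nodes and three edges [1, 16]. The other two measures count walks of unbounded length, and to our knowledge $1-1/e$ has remained the best ratio for both. Two questions are therefore open. Does the limit hold for these measures? If it does not, how can an algorithm pass it?

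Our contributions are as follows.

- *Sharpening the Limits.* On undirected networks, greedy achieves $1-1/e+c$ for natural connectivity under node removal and for path capacity under edge deletion. On directed networks, $1-1/e$ is the exact threshold for natural connectivity under node removal, with hardness under randomized reductions.
- *A New Algorithm.* For path capacity under node removal in undirected networks, semidefinite programming with determinantal rounding achieves $3/4-\varepsilon$, for every admissible damping factor.

Thus, for node deletion in undirected networks, none of the three measures has threshold $1-1/e$. The constant $c$ is very small, and we do not compute it. Natural connectivity under edge deletion remains open.

## 2 PROBLEM DEFINITION

This section fixes the measures, the objective and the greedy strategy. Networks are simple and unweighted, and they are undirected unless stated otherwise. An *element* is a node or an edge, according to the operation. A walk *hits* a set if it uses one of its elements.

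**Table 1: Main Symbols.**

| Symbol | Meaning |
|---|---|
| $A,\ \lambda,\ n$ | adjacency matrix, its largest eigenvalue, number of nodes |
| $\mathrm{Id},\ M',\ M[X]$ | identity matrix, transpose, principal submatrix |
| $\mu$ | the measure on walks that defines the connectivity |
| $I(X)$ | impact of $X$: the mass of walks that hit $X$ |
| $K(u,v)$ | mass of walks that use both $u$ and $v$ |
| $O(S)$ | mass of walks that use at least two distinct elements of $S$ |
| $W(T,S)$ | mass of walks that hit $T$ and miss $S$ |

### 2.1 Network Connectivity Measures

*Path capacity* gives each walk of length $\ell\ge0$ the mass $\beta^\ell$, where the rational damping factor $\beta\in(0,1/\lambda)$ is part of the input. *Natural connectivity* gives each closed walk of length $\ell\ge0$ the mass $1/\ell!$. The total masses are, respectively,
$$C(G)=\mathbf 1'(\mathrm{Id}-\beta A)^{-1}\mathbf 1\qquad\text{and}\qquad C(G)=\operatorname{tr}e^{A}.$$
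As in [7], natural connectivity is taken without a logarithm. We make no claim about the leading eigenvalue, which [7] uses as a proxy for path capacity.

### 2.2 Network Connectivity Optimization

**Problem 1. NETCOP for a Fixed Measure.**
**Given:** *a network $G$, an operation (node or edge deletion), and a budget $k$ smaller than the number of elements.*
**Output:** *a set $X$ of $k$ elements maximizing $I(X)=C(G)-C(G\setminus X)$.*

We write $\mathrm{OPT}$ for the maximum. All ratios refer to $I$, which is monotone and submodular.

By default a deleted node is *removed*. It can instead be *isolated*, by zeroing its row and column as the CONTAIN algorithm of [7] does. Walks of length zero then survive, and the objective becomes $I^\circ(X)=I(X)-|X|$. The optimal sets are the same, but ratios can differ, so we treat both conventions.

### 2.3 Greedy Strategy

The *score* of an element is its impact in the current network. Greedy deletes an element of largest score $k$ times. To allow finite precision, we let it choose any element whose score is at least $1-1/(8k)$ times the largest.

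## 3 FUNDAMENTAL LIMITS

We first explain why the general hardness proof does not apply to walks. We then state the hardness and approximability results for fixed measures.

### 3.1 Theoretic Challenges

The reduction of [7] declares one valid subgraph for each set of a hitting set instance, and nothing else counts. A walk-based measure cannot be programmed in this way. Two walks that meet can exchange their continuations, and in an undirected network a walk can retrace its steps. The resulting walks count too. We will see that they prevent the configurations on which greedy performs worst.

### 3.2 Fundamental Limit #1: Hardness for Fixed Measures

**Theorem 1. Hardness.** *The following hold for node deletion, under either convention.*

*(a) For natural connectivity, and for path capacity with any fixed $\beta<1/3$, some constant ratio below $1$ is NP-hard to achieve on undirected networks of maximum degree three.*

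*(b) For natural connectivity on directed networks and every $\varepsilon>0$, the ratio $1-1/e+\varepsilon$ is NP-hard to achieve under randomized reductions.*

*Proof.* See Appendix C. □

Part (a) is routine. Part (b) matches the greedy guarantee, so on directed networks a single standard measure attains the limit of [7].

### 3.3 Fundamental Limit #2: Approximability

Our main result is that undirected networks behave differently.

**Theorem 2. Approximability on Undirected Networks.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every fixed $\varepsilon>0$, path capacity under node removal has a deterministic polynomial-time $(3/4-\varepsilon)$-approximation.*

*(b) Greedy has ratio at least $1-1/e+c$ for natural connectivity under node removal.*

*(c) Greedy has ratio at least $1-1/e+c$ for path capacity under edge deletion.*

*(d) Under node isolation, both measures have a polynomial-time $(1-1/e+c)$-approximation.*

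Part (a) is proved in Section 4, and parts (b) and (d) in Appendices A and B. Parts (b) and (c) share the following description of the nearly tight runs of greedy.

**Lemma 3. Structure of Nearly Tight Runs.** *Fix a measure and an operation, and suppose that the ratio of greedy tends to $1-1/e$ along a sequence of runs. Let $0<\delta\le1/2$. Then some intermediate network of some run, with largest score $g>0$, has disjoint element sets $S$ and $T\ne\emptyset$ such that, in that network:*

1. *$I(T)\ge(1-\delta)g|T|$, and $I(u)\ge(1-\delta)g$ for every $u\in T$;*
2. *$K(u,v)\le\delta g$ for all $u\in T$ and $v\in S$;*
3. *$O(S)\le\delta g|T|$;*
4. *$W(T,S)\le\delta g|T|$ and $W(T,S)\,I(S)\le(\delta g|T|)^2$.*

*Proof.* Scale the masses so that $\mathrm{OPT}=k$. Let $S^*$ be optimal and let $T_i$ be the first $i$ picks. Let $I_i$ denote impact in $G\setminus T_i$, let $g_i$ be the largest score there, and put $r_i=k-I(T_i)$. Since $I_i(S^*)=r_i+W(T_i,S^*)$, the excess $e_i=kg_i-r_i$ satisfies
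$$e_i=\sum_{v\in S^*}\big(g_i-I_i(v)\big)+\Big(\sum_{v\in S^*}I_i(v)-I_i(S^*)\Big)+W(T_i,S^*).\tag{1}$$
All three terms are nonnegative.

With $\sigma=(1-1/(8k))/k$ we have $r_{i+1}\le(1-\sigma)r_i-\sigma e_i$. Moreover $(1-\sigma)^k<1/e\le(1-\sigma)^{k-1}$. Hence $r_k/k\to1/e$ forces $k\to\infty$ and $\sum_{i<k}e_i=o(k^2)$.

Put $\eta=\delta/10$. By averaging, there are $i\le k/4$ and $j=i+\lfloor\eta k\rfloor$ with $e_i+e_j=o(k)$. Work in $G\setminus T_i$, with $S=S^*\setminus T_i$ and $g=g_i$. For large $k$ we have $g\ge r_k/k\ge1/3$. Also
$$kg_j\ge r_j\ge r_i-\eta kg=(1-\eta-o(1))kg.$$
So every pick $u\in T_j\setminus T_i$ gains at least $(1-2\eta)g$. In particular, earlier picks hit a mass of at most $2\eta g$ of its walks.

Call such a pick *bad* if $K(u,v)>\delta g$ for some $v\in S$, and assign it to one such $v$. Picks that lie in $S$ are bad, by taking $v=u$. A bad pick lowers the score of its assigned element by at least $8\eta g$. If $n_v\ge1$ picks are assigned to $v$, then
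$$g_j-I_j(v)\ge(8\eta n_v-2\eta)g\ge6\eta n_vg.$$
By (1), there are at most $e_j/(6\eta g)=o(k)$ bad picks.

Let $T$ consist of the other picks in $T_j\setminus T_i$, so $|T|=(\eta-o(1))k$. Properties 1 and 2 follow from the gains and the definition of $T$. Finally, (1) gives $O(S)\le e_i$ and $W(T,S)\le e_j$, while $I(S)\le kg$. This yields properties 3 and 4 for large $k$. □

Property 1 gives $\sum_{u\in T}I(u)-I(T)\le\delta g|T|$. Therefore every family $\mathcal E$ of walks satisfies
$$\sum_{u\in T}\mu(\mathcal E,\text{ uses }u)\le\mu(\mathcal E,\text{ hits }T)+\delta g|T|.\tag{2}$$

*Proof of Theorem 2(c).* If no $c$ works, apply Lemma 3 with $\delta=1/300$. Let $\Pr_a$ be the probability law on walks from node $a$ proportional to $\beta^{\text{length}}$. Under $\mu$, the continuation of any prefix that ends at $a$ has law $\Pr_a$. Also $\mu$ is invariant under reversal.

By (2) and property 4, for all but $8\delta|T|$ edges $u\in T$, the walks that use $u$ and miss $S$ have mass at most $g/4$. Fix such an edge. The walks that use $u$ and hit $S$ have mass at least $g/2$. Each of them hits $S$ after its first use of $u$ or before its last use. Reversal exchanges these events, so the first has mass at least $g/4$.

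For an endpoint $a$ of $u$, let $m_a\le g$ be the mass of walks whose first use of $u$ ends at $a$. Some endpoint has $m_a\Pr_a(\text{hits }S)\ge g/8$, and so $m_a\ge g/8$. With property 2, this gives
$$\Pr\nolimits_a(\text{hits }S)\ge1/8,\qquad \Pr\nolimits_a(\text{uses }v)\le8\delta\quad\text{for all }v\in S.$$

Let $Z$ be the set of endpoints obtained in this way. The walks that visit $Z$ have mass at least $I(T)-8\delta g|T|\ge g|T|/2$. Stopping at the first visit shows that a mass of at least $g|T|/16$ visits $Z$ and afterwards hits $S$. By reversal, the same mass hits $S$ and afterwards visits $Z$.

Stop each of the latter walks at its first visit to $Z$ after it has traversed its first edge $v$ of $S$. The continuation hits $S\setminus\{v\}$ with probability at least $1/8-8\delta\ge1/16$. Hence $O(S)\ge g|T|/256$, contradicting property 3. □

## 4 ALGORITHM AND ANALYSIS

This section proves Theorem 2(a). We describe the obstacle, present the algorithm, and then analyze its effectiveness and efficiency.

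### 4.1 Algorithmic Challenges

The guarantee of pipage rounding [1] tends to $1-1/e$ as walks get longer, and long walks dominate when $\beta$ approaches $1/\lambda$. We use the quadratic structure of the objective instead. Put
$$M=\mathrm{Id}-\beta A,\qquad R=M^{-1},\qquad b=R\mathbf 1.$$
The matrix $R$ is positive definite and entrywise nonnegative.

For a node set $X$, let $q$ equal $R[X]^{-1}b_X$ on $X$ and zero elsewhere. The vector $h=b-Rq$ vanishes on $X$ and satisfies $Mh=\mathbf 1-q$. Outside $X$ it therefore equals $M[V\setminus X]^{-1}\mathbf 1\ge0$. This gives the known formula [19]
$$I(X)=\mathbf 1'(b-h)=b_X'R[X]^{-1}b_X=2b'q-q'Rq.\tag{3}$$
For $v\in X$ we have $q_v=1+\beta(Ah)_v\ge0$. Since $R_{vv}\ge1$, we also have $q_v\le(Rq)_v=b_v$.

### 4.2 The Proposed Algorithm

Consider the semidefinite program in $x,q\in\mathbb R^n$ and a symmetric matrix $Q$:
$$\begin{aligned}\max\quad&2b'q-\langle R,Q\rangle\\ \text{s.t.}\quad&Q\succeq qq',\quad Q\ge0\text{ entrywise},\quad \operatorname{tr}Q\le\|b\|^2,\\ &x_vQ_{vv}\ge q_v^2\ \text{ and }\ 0\le x_v\le1\ \text{ for all }v,\quad \textstyle\sum_vx_v\le k.\end{aligned}\tag{4}$$
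Taking $x=\mathbf 1_X$, $q$ as above and $Q=qq'$ shows that its value is at least $\mathrm{OPT}$.

For a positive diagonal matrix $Y=\operatorname{diag}(y)$, let $\mathcal D_Y$ be the determinantal distribution
$$\Pr(X)=\frac{\det R[X]\prod_{v\in X}y_v}{\det(\mathrm{Id}+YR)}.$$
Define $\Phi(X)=I(X)\min\{1,k/|X|\}$, with $\Phi(\emptyset)=0$.

**Algorithm 1. Determinantal Rounding**

**Input:** $A$, $\beta$, $k$ and $\varepsilon\in(0,1/4)$. **Output:** $k$ nodes.

1. If $k<\varepsilon^{-2}$, try all sets of size $k$ and return the best.
2. Find a feasible point $(x,q,Q)$ of (4) with value at least $(1-\varepsilon)\mathrm{OPT}$.
3. Find $Y$ such that the marginals $\tilde x_v=\Pr(v\in X)$ of $\mathcal D_Y$ satisfy $0\le\tilde x_v-(1-\varepsilon)x_v\le\varepsilon/n$.
4. Find a set $X$ with $\Phi(X)\ge\mathbb E_{\mathcal D_Y}\Phi$.
5. While $|X|>k$, discard a node of least marginal impact. If $|X|<k$, add arbitrary nodes. Return $X$.

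### 4.3 Proof and Analysis

#### 4.3.1 Effectiveness

**Lemma 4. Effectiveness of Algorithm 1.** *The output has impact at least $(3/4-3\varepsilon)\mathrm{OPT}$.*

*Proof.* Assume $k\ge\varepsilon^{-2}$. By (3), $\det(R+tbb')[X]=\det R[X]\,(1+tI(X))$. Expanding in principal minors gives
$$\det\big(\mathrm{Id}+sY(R+tbb')\big)=\sum_Xs^{|X|}(1+tI(X))\det R[X]\prod_{v\in X}y_v.\tag{5}$$
Put $P=(M+Y)^{-1}$. The logarithmic derivatives of (5) in $t$ and $y_v$, at $s=1$ and $t=0$, give
$$\mathbb E\,I(X)=b'(Y^{-1}+R)^{-1}b,\qquad \tilde x_v=y_vP_{vv}.\tag{6}$$

The Neumann series shows that $P$ is entrywise nonnegative, and $P\preceq R$ because $M+Y\succeq M$. The constraints of (4) and Step 3 now imply
$$\begin{aligned}\langle R,Q\rangle&=\langle P,Q\rangle+\langle R-P,Q\rangle\\ &\ge\sum_v\frac{\tilde x_v}{y_v}Q_{vv}+q'(R-P)q\\ &\ge(1-\varepsilon)\,q'(Y^{-1}+R-P)q.\end{aligned}$$

Let $L=Y^{1/2}RY^{1/2}$, so that $Y^{1/2}PY^{1/2}=L(\mathrm{Id}+L)^{-1}$. Every eigenvalue $\xi>0$ of $L$ satisfies $\xi/(1+\xi)\le(1+\xi)/4$. Therefore
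$$P\preceq\tfrac14(Y^{-1}+R).$$
Combining the last two displays and maximizing over $q$, we obtain
$$2b'q-\langle R,Q\rangle\le2b'q-\tfrac34(1-\varepsilon)\,q'(Y^{-1}+R)q\le\frac{4}{3(1-\varepsilon)}\,\mathbb E\,I(X).$$
Thus $\mathbb E\,I(X)\ge\frac34(1-\varepsilon)^2\mathrm{OPT}$.

It remains to meet the budget. By (5), $|X|$ is distributed as a sum of independent Bernoulli variables with means $\xi/(1+\xi)$. Its mean is $\sum_v\tilde x_v\le k$, so its variance is at most $k$ and $\mathbb E(|X|-k)_+\le\sqrt k$.

By submodularity, a discard from a set of size $j$ keeps at least a fraction $(j-1)/j$ of its impact. So Step 5 returns impact at least $\Phi(X)$. The same argument shows that $I(X)/|X|\le\mathrm{OPT}/k$ whenever $|X|>k$. Hence
$$\mathbb E\,\Phi\ge\mathbb E\,I(X)-\mathrm{OPT}/\sqrt k\ge(3/4-3\varepsilon)\mathrm{OPT}.\qquad\square$$

#### 4.3.2 Efficiency

**Lemma 5. Complexity of Algorithm 1.** *For fixed $\varepsilon$, the algorithm runs in deterministic polynomial time.*

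*Proof.* Step 1 examines $n^{O(1/\varepsilon^2)}$ sets.

The feasible region of (4) lies in a ball whose radius has polynomial bit length. It contains a ball of inverse polynomial radius around $x=\mathbf 1/(2n)$, $q=0$, $Q=(\mathrm{Id}+\mathbf 1\mathbf 1')/(4n)$. Since $\mathrm{OPT}\ge1$, the ellipsoid method performs Step 2.

For Step 3, put $\eta=\varepsilon/(2n)$ and $x^*=(1-\varepsilon)x+\eta\mathbf 1\in[\eta,1-\eta]^n$. With $y_v=e^{\theta_v}$, consider
$$\Psi(\theta)=\ln\det(\mathrm{Id}+YR)-\theta'x^*.$$
Its gradient is $\tilde x-x^*$. Its Hessian is the covariance matrix of $\mathbf 1_X$, which lies between $0$ and $n\,\mathrm{Id}$. A minimizer exists because every set has positive weight and $x^*$ is interior to the cube.

Every ratio $\det R[X\cup\{v\}]/\det R[X]$ with $v\notin X$ lies between the extreme eigenvalues of $R$. At the minimizer, $x_v^*/((1-x_v^*)y_v)$ is an average of these ratios. So the minimizer lies in a box of polynomial side length. The ellipsoid method finds a point whose value is within $\eta^2/(8n)$ of the minimum. By the Hessian bound, the gradient there has norm at most $\eta/2$. Rounding $y$ to polynomially many bits changes each marginal by at most a further $\eta/2$.

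For Step 4, fix the nodes one at a time by conditional expectations. The sum in (5), restricted to $F\subseteq X\subseteq H$, equals the determinant of $(D+sY(R+tbb'))[H]$, where $D$ is the diagonal indicator of $H\setminus F$. Its coefficients in $s$ and $t$ can be computed by interpolation, and they determine the conditional expectation of $\Phi$. □

Lemmas 4 and 5 prove Theorem 2(a).

## 5 RELATED WORK

We group earlier work into (a) approximation guarantees and (b) techniques.

**Approximation Guarantees.** The greedy bound for this family of measures is in [6], and Chan et al. [5] give scalable heuristics for natural connectivity. Path capacity under node removal is the *key group* problem of Ballester, Calvó-Armengol and Zenou [4], who proved its NP-hardness and the ratio $1-1/e$. Angriman et al. [2] apply greedy to a closely related group centrality. The closest result in spirit is due to Khanna and Lucier [13], who showed that greedy beats $1-1/e$ for independent cascades on undirected networks. Lemma 3 follows their general plan of describing nearly tight runs and then excluding them by symmetry. Such a gain is not automatic, since it fails for the linear threshold model [18].

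**Techniques.** Program (4) is the perspective relaxation of sparse regression [10] with entrywise nonnegativity added. The first identity in (6) is a rescaling of a formula of Mutný, Dereziński and Krause [15]. Rounding by a maximum-entropy distribution with prescribed marginals appears in [3], and determinantal rounding for experimental design appears in [17]. Appendix A uses standard continuous-time loop measures [14] and the Cauchy–Schwarz argument known as reflection positivity. Theorem 1(b) starts from the high-girth instances of Cohen-Addad, Karthik and Lee [9]. Guruswami and Lee [12] earlier used sparse instances to exclude unintended subgraphs.

## 6 CONCLUSIONS

On undirected networks, the limit $1-1/e$ can be passed for path capacity under both operations and for natural connectivity under node deletion. For path capacity under node removal, the threshold is at least $3/4$, and it is below $1$ unless $\mathrm P=\mathrm{NP}$. On directed networks, natural connectivity under node deletion has threshold exactly $1-1/e$, with hardness under randomized reductions. The exact undirected thresholds remain open, as does natural connectivity under edge deletion. Algorithm 1 is polynomial but far from linear in time, and a scalable version would be useful.

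## APPENDIX A: PROOF OF THEOREM 2(b)

The weights $1/\ell!$ are not memoryless, so the stopping argument of Section 3.3 does not apply. We pass to continuous time instead.

Consider a network with largest score $g$, and put $B=A-(\ln g)\mathrm{Id}$. A *path of duration $t$* is a walk together with jump times $0<t_1<\dots<t_\ell<t$. It carries $g^{-t}$ times Lebesgue measure on these times. The paths from $a$ to $b$ then have total mass $(e^{tB})_{ab}$.

Let $\mu_t$ be the resulting measure on closed paths, called *loops*. We view their time as a circle, and $\mu_t$ is invariant under rotation and reversal. Forgetting the jump times turns $\mu_1$ into $\mu/g$. So the function $m_v(t)=\mu_t(\text{visits }v)$ satisfies $m_v(1)\le1$ for every node $v$.

For a loop of duration $1$, let $\theta_v$ be the probability that two independent uniform times split the circle into two arcs that both contain a visit to $v$. If the loop visits $v$, then $1-\theta_v$ is the sum of the squared lengths of the maximal arcs free of $v$. This is at most the length of the longest such arc. Hence *all visits to $v$ lie in an arc of length at most $\theta_v$*. Below, $*$ denotes convolution in time.

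**Lemma 6.** *In every induced subnetwork containing $v$, with the same $g$:*

*(a) $m_v(t)/t$ is log-convex, and $m_v(t)\le m_v(1)^t$ for $0<t\le1$;*

*(b) $\int\theta_v\,d\mu_1=(m_v*m_v)(1)$.*

*Proof.* (a) We have $m_v(t)=\operatorname{tr}e^{tB}-\operatorname{tr}e^{tB[V\setminus\{v\}]}$. By eigenvalue interlacing, this equals $t\int_Je^{tE}\,dE$, where $J$ is a union of disjoint intervals independent of $t$. Log-convexity follows. Substituting $x=e^E$ gives the integral of $tx^{t-1}$ over a set of measure $m_v(1)$. For $t\le1$ the integrand is nonincreasing, so the integral is at most $m_v(1)^t$.

(b) Let $D_t(a,b)$ be the mass of paths of duration $t$ from $a$ to $b$ that visit $v$. Then $\operatorname{tr}D_t=m_v(t)$, and rotation invariance gives $\int\theta_v\,d\mu_1=\operatorname{tr}(D*D)(1)$. For large $E$, block inversion shows that the Laplace transform of $D$ is $\Gamma e_ve_v'\Gamma/\Gamma_{vv}$, where $\Gamma=(E\,\mathrm{Id}-B)^{-1}$. This matrix has rank one, so the trace of its square is the square of its trace. Uniqueness of Laplace transforms gives the claim. □

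The next lemma is the core of the proof.

**Lemma 7.** *Let $u\notin S$, and suppose that each of the following families has $\mu_1$-mass at most $\delta$:*

- *(H1) the loops whose first half visits $u$ and misses $S$;*
- *(H2) the loops that visit $u$ and at least two nodes of $S$;*
- *(H3) for each $v\in S$, the loops that visit both $u$ and $v$.*

*Then $m_u(1)=o(1)$ as $\delta\to0$, uniformly in the network, $u$ and $S$.*

*Proof.* Put $U=S\cup\{u\}$. A loop has *partner* $v\in S$ if the nodes of $U$ that it visits are exactly $u$ and $v$. Let $k_v(t)$ be the $\mu_t$-mass of loops with partner $v$. For $a\in U$, let $z_a(t)$ be the $\mu_t$-mass of loops that visit $a$ and no other node of $U$.

By (H1) and rotation, $z_u(1)\le2\delta$. By (H3), $k_v(1)\le\delta$. By Lemma 6(a), $\sum_vk_v(t)\le m_u(t)\le1$ for $t\le1$.

**Step 1: the visits to $u$ lie in a short arc.** In $G\setminus(S\setminus\{v\})$ the function $m_u$ equals $z_u+k_v$. So Lemma 6(a) gives $(z_u+k_v)(t)\le(3\delta)^t$. Apply Lemma 6(b) in this network and in $G\setminus S$, and subtract:
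$$\int_{\text{partner }v}\theta_u\,d\mu_1=\big(k_v*(2z_u+k_v)\big)(1)\le2\int_0^1k_v(1-t)(3\delta)^t\,dt.$$
The loops through $u$ that have no partner have mass at most $3\delta$. Summing over $v$ gives
$$(m_u*m_u)(1)=\int\theta_u\,d\mu_1\le3\delta+2\int_0^1(3\delta)^t\,dt=o(1).\tag{7}$$

**Step 2: so do the visits to the partner.** Log-convexity gives $m_u(t)m_u(1-t)\ge4t(1-t)\,m_u(1/2)^2$. Hence $m_u(1/2)=o(1)$ by (7). For fixed $t\in(0,1)$, interpolate between $1/2$ and $1$ if $t>1/2$, and between $t/2$ and $1/2$ if $t<1/2$. This gives $m_u(t)=o(1)$. Since $m_u\le1$ on $(0,1]$, we get $\int_0^1m_u(t)\,dt=o(1)$.

Now apply Lemma 6(b) to $v$ in $G\setminus(S\setminus\{v\})$ and in $G\setminus(U\setminus\{v\})$, and subtract. Since $z_v+k_v\le m_v\le1$ on $(0,1]$,
$$\sum_v\int_{\text{partner }v}\theta_v\,d\mu_1=\sum_v\big(k_v*(2z_v+k_v)\big)(1)\le2\int_0^1m_u(t)\,dt=o(1).\tag{8}$$

**Step 3: the two arcs are close.** Apply Markov's inequality to (7) and (8). Apart from a mass $o(1)$, every loop through $u$ has a partner $v$ whose visits lie in an arc of length at most $1/20$.

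Suppose that such a loop visits $u$ at distance at least $1/20$ from the shortest such arc. Then at least a fraction $1/20$ of its rotations belong to the family (H1). So these loops have mass at most $20\delta$.

Call a loop *compact* if it has a partner and all its visits to $U$ lie in an arc of length at most $1/6$. Since $3/20<1/6$, it remains to show that the compact loops have mass $o(1)$.

**Step 4: a formula for loops with a long gap.** Let $F=V\setminus U$. For $a,b\in U$, consider the excursions that jump out of $a$, spend time $t$ in $F$, and jump into $b$. Their mass density is
$$N_{ab}(t)=B_{aF}\,e^{tB[F]}B_{Fb}=\int e^{tE}\,d\nu_{ab}(E).$$
By the spectral theorem, the measures $\nu_{ab}$ have finite support, and the matrix $(\nu_{ab}(\{E\}))_{a,b}$ is positive semidefinite for each $E$.

A loop has at most one such excursion of duration at least $1/2$, up to a null set. We call it the *gap*. If the gap goes from $a$ to $b$, the loop has *type* $ab$. The rest of the loop is a path from $b$ to $a$, called its *core*. The position of the gap is uniform on a circle of length $1$. So a family of cores with duration density $f$ on $[0,1/2]$ yields loops of mass $\int N_{ab}(1-s)f(s)\,ds$.

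Write $\hat f(E)=\int_0^{1/6}e^{-Es}f(s)\,ds$. Suppose that cores are assembled from at most three pieces, with duration densities $f_i$ and each of duration at most $1/6$. If the pieces can be recovered from the core, the resulting loops have mass
$$\int e^E\prod_i\hat f_i(E)\,d\nu_{ab}(E).\tag{9}$$

For $a\in U$, a *stay* at $a$ is a path from $a$ to $a$ that avoids $U\setminus\{a\}$. Let $Y_a$ be its duration density. A *crossing* between $u$ and $v$ is an excursion as above or a direct jump. In either direction, its duration measure $\kappa_v$ has density $N_{uv}$ and an atom $B_{uv}$ at zero. Define
$$\tau_v=\sum_{j\ge1}(\kappa_v*Y_v*\kappa_v*Y_u)^{*j},\qquad p_v=\hat\tau_v,\qquad d\rho_a=e^E\,\hat Y_a\,d\nu_{aa}.$$
Here $\tau_v$ describes one or more round trips from $u$ to $v$ and back. Since convolution commutes, it also describes one or more round trips from $v$ to $u$ and back. The sequence of visits to $U$ determines the stays and crossings of a core, so all pieces used below are recoverable.

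Each $p_v$ is nonnegative and nonincreasing in $E$. By (9), each $\rho_a$ has total mass at most $m_a(1)\le1$.

**Step 5: types $uu$ and $vv$.** Either put $a(v)=u$ for all $v\in S$, or put $a(v)=v$ for all $v\in S$. Define $\alpha_v=\int p_v\,d\rho_{a(v)}$.

Consider a compact loop with partner $v$ and type $a(v)a(v)$. Its core is a stay at $a(v)$ followed by a $\tau_v$-piece. By (9), these loops have mass at most $\alpha_v$. Also $\alpha_v\le k_v(1)$, so $\sum_v\alpha_v^2\le\delta$.

For $w\in S\setminus\{v\}$, insert a $\tau_w$-piece, based at $u$, into a core counted by $\alpha_v$. If $a(v)=u$, append it at the end. If $a(v)=v$, insert it just after the first stay at $u$. The loops with these cores belong to (H2), and each determines the ordered pair $(v,w)$ and its three pieces. By (9),
$$\sum_{v\ne w}\int p_vp_w\,d\rho_{a(v)}\le\delta.$$
Monotonicity gives $p_v(E)p_w(\tilde E)\le(p_vp_w)(E)+(p_vp_w)(\tilde E)$. Integrate this against $\rho_{a(v)}\otimes\rho_{a(w)}$ and sum over $v\neq w$. Both measures have mass at most $1$, so $\sum_{v\ne w}\alpha_v\alpha_w\le2\delta$. Hence $\sum_v\alpha_v\le\sqrt{3\delta}$ for both choices of $a(\cdot)$.

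**Step 6: types $uv$ and $vu$.** By reversal, it suffices to treat type $uv$. Let $f_v$ be the duration density of paths from $v$ up to their first jump into $u$, and put $Z(s)=(e^{sB})_{uu}$. Split the core at its first visit to $u$. By (9) and Cauchy–Schwarz, the compact loops of these types have total mass at most
$$\sum_{v\in S}\int e^E\hat Z\hat f_v\,d\nu_{uv}\le\Big(\int e^E\hat Z\,d\nu_{uu}\Big)^{1/2}\Big(\sum_{v,w\in S}\int e^E\hat f_v\hat Z\hat f_w\,d\nu_{wv}\Big)^{1/2}.$$

The first integral on the right counts loops of type $uu$ whose core has duration at most $1/6$. Each of them has no partner or is covered by Step 5. So this integral is at most $3\delta+\sqrt{3\delta}$.

The second sum counts loops whose core runs from $S$ to $S$ and visits $u$. The core is split at its first and last visits to $u$, so each loop is counted at most once. This sum is therefore at most $m_u(1)\le1$.

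The compact loops thus have mass $o(1)$, which completes the proof. □

*Proof of Theorem 2(b).* If no $c$ works, apply Lemma 3 with an arbitrarily small $\delta$, and use the loop measure of the resulting network. Among paths of duration $1/2$ from $a$ to $b$, let $P_1(a,b)$ be the mass of those that hit $T$ and miss $S$. Let $P_2(a,b)$ be the mass of those that hit $S$. Both matrices are symmetric. Gluing two paths into a loop therefore gives
$$\sum_{a,b}P_1(a,b)^2\le W(T,S)/g,\qquad\sum_{a,b}P_2(a,b)^2\le I(S)/g.$$

Consider the loops whose first half hits $T$ and misses $S$. By Cauchy–Schwarz and property 4, their mass is at most
$$W(T,S)/g+\sum_{a,b}P_1(a,b)P_2(b,a)\le2\delta|T|.$$
Inequality (2), divided by $g$, holds for families of loops too. So the masses in (H1) sum over $u\in T$ to at most $3\delta|T|$. By property 3, the masses in (H2) sum to at most $2\delta|T|$.

Together with property 2, this shows that some $u\in T$ satisfies the hypotheses of Lemma 7 with $5\delta$ in place of $\delta$. Thus $m_u(1)=o(1)$. But property 1 gives $m_u(1)\ge1-\delta$, a contradiction for small $\delta$. □

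## APPENDIX B: PROOF OF THEOREM 2(d)

By parts (a) and (b), node removal has ratio $1-1/e+c_0$ for both measures, for some $c_0>0$. Put $\mathrm{OPT}^\circ=\mathrm{OPT}-k$. If $\mathrm{OPT}^\circ\ge2k/c_0$, the same output has ratio at least $1-1/e+c_0/2$ for $I^\circ$.

Suppose instead that $0<\mathrm{OPT}^\circ<2k/c_0$. Run greedy for $I^\circ$ until the largest score $g$ is at most $5\,\mathrm{OPT}^\circ/k$. Then $g\le10/c_0$. Say this takes $i$ steps and gains $a\,\mathrm{OPT}^\circ$. Each step gains more than $4\,\mathrm{OPT}^\circ/k$, so $i/k\le a/4$. By submodularity, some $k-i$ nodes have impact at least
$$(1-i/k)(1-a)\,\mathrm{OPT}^\circ\ge(1-5a/4)\,\mathrm{OPT}^\circ$$
in the remaining network.

In that network, long walks are negligible:

- For path capacity, the vector $b=(\mathrm{Id}-\beta A)^{-1}\mathbf 1$ satisfies $b_v-1\le g$. Hence $\beta Ab=b-\mathbf 1\le\gamma b$, where $\gamma=g/(1+g)$. Every entry of $(\beta A)^j\mathbf 1$ is then at most $\gamma^j(1+g)$. So the walks of length $t\ge1$ through a node have mass at most $g(1+g)(t+1)\gamma^{t-1}$.
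- For natural connectivity, each edge contributes $1$ to the scores of its endpoints, so all degrees are at most $g$. The closed walks of length $t\ge1$ through a node have mass at most $g^t/(t-1)!$.

In both cases, the walks longer than $\ell$ through a node have mass at most $g\varepsilon_\ell$. Here $\varepsilon_\ell$ depends only on $\ell$ and $c_0$, and it decays exponentially in $\ell$.

Ageev and Sviridenko [1] give a polynomial-time $(1-(1-1/f)^f)$-approximation for weighted maximum coverage when each item lies in at most $f$ sets. Apply it with budget $k-i$ to the walks of lengths $1,\dots,\ell$, so that $f=\ell+1$. Its ratio $\alpha_\ell$ satisfies $1-1/e+\Omega(1/\ell)\le\alpha_\ell\le3/4$. The overall ratio is at least
$$a+\alpha_\ell(1-5a/4-5\varepsilon_\ell)\ge\alpha_\ell-5\varepsilon_\ell.$$
For a sufficiently large constant $\ell$, this exceeds $1-1/e$. The algorithm tries every $i$, also runs the removal algorithm, and returns the best set found. □

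## APPENDIX C: PROOF OF THEOREM 1

**Part (a).** For some $\varepsilon_0>0$, it is NP-hard to decide whether a graph of maximum degree three has a vertex cover of size $k$ or has none of size below $k+\varepsilon_0n$ [8]. In the first case, an optimal deletion leaves no edge. In the second case, every deletion of $k$ nodes leaves at least $\varepsilon_0n$ edges.

Each surviving edge adds at least $1$ to natural connectivity and at least $2\beta$ to path capacity. The total values are at most $e^3n$ and $n/(1-3\beta)$, respectively. So in the first case, an algorithm with a constant ratio close enough to $1$ leaves fewer than $\varepsilon_0n$ edges. This distinguishes the two cases.

**Part (b).** We use [9, Theorem 3.1], in the uniform hypergraph form given by its proof. For every $\varepsilon>0$ there are constants $d,\Delta$ for which the following is NP-hard under randomized reductions. The input is a budget $k$ and a $d$-uniform hypergraph of maximum degree at most $\Delta$, whose incidence graph has girth above $2d$. The task is to decide whether $k$ vertices can hit all $m$ hyperedges or can hit at most $(1-1/e+\varepsilon)m$ of them. We may assume that no vertex is isolated, so the number $N$ of vertices satisfies $k\le N\le dm$.

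Let $\ell$ be a large constant and put $w=d\ell$. Order each hyperedge cyclically. For each consecutive pair $(p,q)$, add a *link* consisting of $\ell-1$ layers of $w$ new nodes. Include all arcs from $p$ to the first layer, from each layer to the next, and from the last layer to $q$.

A closed walk of positive length traverses some number $j$ of links. It projects to a closed walk of length $2j$ in the incidence graph. If $j\le d$, the girth condition confines this projection to a tree, so it crosses each edge equally often in both directions. Using a link of a hyperedge then forces the use of the next link of that hyperedge. Hence $j=d$, and the walk goes once around a single hyperedge.

The walks around one hyperedge have mass $H=d\ell\,w^{d(\ell-1)}/(d\ell)!$, which tends to infinity with $\ell$ by Stirling's formula. The closed walks with $j>d$ links have mass at most
$$N\Delta^j\,j\ell\,\frac{w^{j(\ell-1)}}{(j\ell)!}\le HNj\Delta^j\prod_{i=1}^{(j-d)\ell}\Big(1+\frac{i}{d\ell}\Big)^{-1}\le HNj\Delta^j\Big(1+\frac1{2d}\Big)^{-(j-d)\ell/2}.$$
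For large enough $\ell$, the sum over $j>d$, together with the at most $k$ deleted walks of length zero, is at most $\varepsilon Hm$.

If $k$ vertices hit all hyperedges, they have impact at least $Hm$. In the other case, take any $k$ nodes and replace each new node by a vertex of its hyperedge. This loses no walk that goes once around a hyperedge. So the original $k$ nodes have impact at most $(1-1/e+2\varepsilon)Hm$. Since $\varepsilon$ is arbitrary, the claim follows. □
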